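# Convergence of Modified Stochastic Approximation Procedure with Persistent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the procedure

$$x_{i+1}=x_i+\alpha_i g(x_i+\xi_{i+1}),\quad x_0=\zeta \tag{1}$$

in $\mathbb R^d$ when the errors do not die out. The $\xi_i$ are independent and identically distributed, with zero mean and finite nonzero variance, and the positive steps satisfy $\sum\alpha_i=\infty$, $\sum\alpha_i^2<\infty$. The function $g$ has bounded continuous second derivatives, and $\langle u,g(u)\rangle\le -H|u|^2$, $|g(u)|\le L|u|$ for some $L\ge H>0$. We prove that (1) has a limit almost surely for every such $g$ if and only if either $d=1$, or $d=2$ and the errors are isotropic Gaussian. In all other cases there is a $g$ for which (1) almost surely has no limit, whatever the steps and the initial value. For planar errors with finite Fisher information and Cramér–Rao efficiency $e$, the limit exists almost surely when $e\ge 1-H^2/L^2$, and this threshold cannot be lowered.

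## 1 Introduction

In the method of Robbins and Monro [8], the root of an unknown function is approached by means of measurements in which an error is added to the value of the function. Motivated by credibility theory, Rodkina and Lynch [10] considered the scalar procedure (1), where the error is added to the argument. Their errors are martingale-differences whose conditional variances $\eta_i$ satisfy $\sum\alpha_i\eta_{i+1}<\infty$. They obtained boundedness and, under further conditions, exponential stability.

This summability condition excludes identically distributed errors. For such errors the only possible limits of (1) are the roots of the averaged function

$$h(x)=Eg(x+\xi_1), \tag{2}$$

so a bias is to be expected. We ask a more basic question: *does the procedure still have a limit at all?*

If $-g$ is monotone, then so is $-h$. This fact underlies the smoothing methods of Yousefian, Nedić and Shanbhag [12], in which the argument is perturbed on purpose. The sign condition of [10], however, compares $g(u)$ only with $g(0)$, and averaging need not preserve it. The bias can also be treated as a disturbance (cf. [5]), but the bounds obtained in this way do not decide whether a limit exists.

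In this paper we answer the question for the vector form of the conditions of [10], in every dimension and for every centered error law with finite nonzero variance. On the line the limit always exists, by a standard argument (Theorem 1). In the plane it exists for all $g$ exactly when the errors are isotropic Gaussian. In higher dimensions no error law has this property (Theorems 2 and 3). For planar errors with finite Fisher information we also find the exact efficiency that guarantees convergence for given $H$ and $L$ (Theorems 2 and 4).

The main observation is that Gaussian averaging turns the Lyapunov function $|u|^2$ of $g$ into a Dulac function for $h$. By Stein's identity [11], for errors with law $N(0,\sigma^2\mathrm{Id})$,

$$\sigma^2\operatorname{div}h(x)+\langle x,h(x)\rangle=E\langle x+\xi_1,\,g(x+\xi_1)\rangle<0 .$$

Thus the flow of $h$ decreases a weighted volume. Benaïm and Hirsch showed, using a theorem of Hirsch and Pugh [4], that if a planar averaged flow decreases area, then the limit set of a bounded stochastic approximation is a connected set of equilibria (see [2, Section 6]). We give a direct proof of the version that we need, and then show that in our setting this set is a single point.

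## 2 Definitions and Auxiliary Lemmas

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent, identically distributed vectors in $\mathbb R^d$ with

$$E\xi=0,\qquad 0<m=E|\xi|^2<\infty, \tag{3}$$

and $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. We call $\xi$ *isotropic Gaussian* if its law is $N(0,\sigma^2\mathrm{Id})$ for some $\sigma>0$. The initial value $\zeta$ and the steps $\alpha_i>0$ are nonrandom, and

$$\sum_{i=0}^\infty\alpha_i=\infty,\qquad \sum_{i=0}^\infty\alpha_i^2<\infty. \tag{4}$$

For $0<H\le L$, let $\mathcal G(H,L)$ be the class of $C^2$ functions $g:\mathbb R^d\to\mathbb R^d$ with bounded second derivatives such that, for all $u$,

$$\langle u,g(u)\rangle\le -H|u|^2,\qquad |g(u)|\le L|u|. \tag{5}$$

These conditions correspond to (6)–(8) and (17) of [10]. We call $g$ *admissible* if it belongs to some $\mathcal G(H,L)$.

The function $h$ in (2) is continuous and grows at most linearly. The vectors $\varepsilon_{i+1}=g(x_i+\xi_{i+1})-h(x_i)$ are martingale-differences. A prime denotes the derivative or Jacobian matrix, and $\dot F(x)=F'(x)h(x)$. The rotation of the plane by $\pi/2$ is denoted by $J$. We abbreviate "almost surely" to a.s.

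LEMMA 1. Let $g$ be admissible. Then a.s. $\{x_i\}$ is bounded, $x_{i+1}-x_i\to0$, and $\sum\alpha_i\varepsilon_{i+1}$ converges. For each $F\in C^2(\mathbb R^d)$, a.s.

$$F(x_k)-F(x_n)=\sum_{i=n}^{k-1}\alpha_i\dot F(x_i)+o(1) \tag{6}$$

as $n\to\infty$, uniformly in $k>n$. Outside a null set, $x_i$ can converge only to a root of $h$.

PROOF. By (5),

$$\langle x,g(x+y)\rangle\le -H|x+y|^2+L|y||x+y|\le-\frac H2|x+y|^2+\frac{L^2}{2H}|y|^2. \tag{7}$$

Hence $\langle x,h(x)\rangle\le0$ for $|x|\ge R=L\sqrt m/H$. The function $W(x)=1+\max(|x|-R,0)^2$ has a Lipschitz gradient, and $\dot W\le0$. Since $E|g(x+\xi)|^2\le L^2(|x|^2+m)$, there is a constant $C$ such that

$$E(W(x_{i+1})\mid\mathcal F_i)\le(1+C\alpha_i^2)W(x_i).$$

So $W(x_n)\prod_{i<n}(1+C\alpha_i^2)^{-1}$ is a nonnegative supermartingale, and $\{x_i\}$ is a.s. bounded.

It follows that $\sum E(|x_{i+1}-x_i|^2\mid\mathcal F_i)<\infty$ a.s. Therefore the series

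$$\sum|x_{i+1}-x_i|^2,\qquad \sum\alpha_i\varepsilon_{i+1},\qquad \sum\alpha_iF'(x_i)\varepsilon_{i+1}$$

converge a.s., and Taylor's formula gives (6). If $x_i\to z$, then $\sum\alpha_ih(x_i)$ converges, so $h(z)=0$ by (4).

By Lemma 1, the limit set theorem of Benaïm [1] applies to (1). We need only the following part of it.

LEMMA 2. Let $g$ be admissible and $h\in C^1$. Then a.s. the set $\Lambda$ of limit points of $\{x_i\}$ is nonempty, compact, connected, and invariant in both time directions under the flow of $dx/dt=h(x)$.

The next lemma belongs to the theory of avoidance of traps (cf. [3], [6]). It is a variant of [7, Theorem 2.2.1], where a moment of order greater than two is assumed. We follow the two-step scheme of [6] and [7].

LEMMA 3. Let $g$ be admissible and $h(z)=0$. Let $B$ be a linear map such that $\langle B(x-z),Bh(x)\rangle\ge0$ for $x$ near $z$, and $Bg(z+\xi)$ is not a.s. zero. Then $P\{x_i\to z\}=0$.

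PROOF. By dominated convergence there are a ball $U$ centered at $z$ and constants $c,C,M>0$ such that, for $x\in U$, the assumed inequality holds and

$$c\le E|Bg(x+\xi)|^2\le C,\qquad E\big[|Bg(x+\xi)|^2;\ |Bg(x+\xi)|>M\big]\le c/8 .$$

Fix $n$ and put

$$y_i=B(x_i-z),\quad G_{i+1}=Bg(x_i+\xi_{i+1}),\quad a=\Big(\sum_{i\ge n}\alpha_i^2\Big)^{1/2},\quad \delta=\sqrt{c/8}.$$

Let $T$ be the first $i\ge n$ with $x_i\notin U$ or $|y_i|\ge\delta a$, and let $q=P\{T<\infty\mid\mathcal F_n\}$. For $n\le i<T$ we have $E(|y_{i+1}|^2-|y_i|^2\mid\mathcal F_i)\ge c\alpha_i^2$, so

$$E(|y_{T\wedge k}|^2\mid\mathcal F_n)\ge c(1-q)\sum_{i=n}^{k-1}\alpha_i^2 .$$

On the event $\{T>n\}$ we also have

$$|y_{T\wedge k}|^2\le2\delta^2a^2+2M^2a^2\,1_{\{T<\infty\}}+2\sum_{n\le i<T}\alpha_i^2|G_{i+1}|^2\,1_{\{|G_{i+1}|>M\}} .$$

Taking conditional expectations and letting $k\to\infty$, we get $c(1-q)\le c/2+2M^2q$. Thus $q\ge q_0=c/(2c+4M^2)$. This bound is trivial on $\{T=n\}$.

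Now let $T<\infty$, and let $T_1$ be the first $i\ge T$ with $x_i\notin U$. Put $\nu_i=y_i/|y_i|$, with $\nu_i=0$ if $y_i=0$. For $T\le i<T_1$,

$$|y_{i+1}|\ge\langle\nu_i,y_{i+1}\rangle\ge|y_i|+\alpha_i\langle\nu_i,B\varepsilon_{i+1}\rangle .$$

Given $\mathcal F_T$, the sum $Z=\sum_{T\le i<T_1}\alpha_i\langle\nu_i,B\varepsilon_{i+1}\rangle$ has mean zero and variance at most $Ca^2$. Let $\Omega_n$ be the event that $x_i\to z$ and $x_i\in U$ for all $i\ge n$. On $\Omega_n\cap\{T<\infty\}$ we have $|y_T|\ge\delta a$ and $y_i\to0$, so $Z\le-\delta a$. Cantelli's inequality gives

$$P(\Omega_n\mid\mathcal F_n)\le1-\frac{q_0\delta^2}{C+\delta^2}.$$

Since $\Omega_k\subset\Omega_n$ for $k\le n$, the same bound holds for $P(\Omega_k\mid\mathcal F_n)$. By Lévy's zero-one law, $P(\Omega_k)=0$ for every $k$, which proves the lemma.

REMARK 1. For martingale-difference errors with $\sum\alpha_iE(|\xi_{i+1}|^2\mid\mathcal F_i)<\infty$, as in [10], inequality (7) and the Robbins–Siegmund theorem [9] give $x_i\to0$ a.s. for every $d$. The dependence on the dimension found below is therefore caused by the persistence of the errors.

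## 3 Convergence of Solution

We include the scalar case for completeness.

**THEOREM 1.** Let $d=1$, let (3)–(4) hold, and let $g$ be admissible. Then $x_i$ converges a.s. to a root of $h$.

**PROOF.** Suppose that $\liminf x_i<\limsup x_i$. Strictly between these numbers there is an interval $[a,b]$, $a<b$, on which $h$ does not change sign, say $h\le0$. There are arbitrarily large $n<k$ with $x_{n-1}<a$, $x_n,\dots,x_{k-1}\in[a,b]$ and $x_k>b$. Along them $x_k-x_n\to b-a$, while (6) gives $x_k-x_n\le o(1)$. This is a contradiction. If $h\ge0$, we use downward crossings instead.

Now let $d=2$. We say that $\xi$ has *finite Fisher information* if it has a density $p\in W^{1,1}_{\rm loc}$ whose score $s=\nabla p/p$ satisfies $I=E|s(\xi)|^2<\infty$. Then $\nabla p=ps$ almost everywhere, and $\int(1+|u|)|\nabla p|\,du<\infty$ by the Cauchy–Schwarz inequality. Integration by parts gives

$$E\langle\xi,s(\xi)\rangle=-2. \tag{8}$$

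Hence the *Cramér–Rao efficiency*

$$e=\frac4{mI}$$

lies in $(0,1]$. It equals $1$ exactly when $s(\xi)$ is a constant multiple of $\xi$, that is, when $\xi$ is isotropic Gaussian. Consider the condition

$$e\ge1-\frac{H^2}{L^2}. \tag{9}$$

**THEOREM 2.** Let $d=2$, let (3)–(4) hold, and let $\xi$ have finite Fisher information. If $g\in\mathcal G(H,L)$ and (9) holds, then $x_i$ converges a.s. to a root of $h$. In particular, for isotropic Gaussian errors this is true for every admissible $g$.

**PROOF.** *Step 1. A Dulac function.* We have

$$\partial_jh(x)=-\int g(x+u)\,\partial_jp(u)\,du. \tag{10}$$

Since $g'$ grows at most linearly and $g''$ is bounded, (10) can be differentiated twice more, so $h\in C^3$. Put

$$\tau=\frac2I,\qquad \psi(x)=\operatorname{div}h(x)+\frac{\langle x,h(x)\rangle}{\tau}.$$

By (8), $E|\xi+\tau s(\xi)|^2=m-4/I=(1-e)m$. From (10), (5) and the Cauchy–Schwarz inequality,

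$$\begin{aligned}\tau\psi(x)&=E\langle x+\xi,g(x+\xi)\rangle-E\langle\xi+\tau s(\xi),g(x+\xi)\rangle\\ &\le-H(|x|^2+m)+L\sqrt{(1-e)\,m\,(|x|^2+m)} .\end{aligned} \tag{11}$$

By (9), $\psi(x)<0$ for $x\ne0$, and $\psi(0)\le0$.

Suppose that $\psi(0)=0$. Then $H=L\sqrt{1-e}$, so $e<1$ and $b=\sqrt{L^2-H^2}>0$. All the estimates leading to (11) are equalities at $x=0$. Thus, for some $c>0$, a.s.

$$\langle\xi,g(\xi)\rangle=-H|\xi|^2,\qquad |g(\xi)|=L|\xi|,\qquad \xi+\tau s(\xi)=-cg(\xi).$$

Consequently $g(u)=-Hu\pm bJu$ on the support of the law of $\xi$. By continuity, the sign is constant on the part of the support lying in a small disc centered at a nonzero point of the support. In this disc $\nabla p=pV$, where $V$ is a linear field with nonzero curl. Taking the curl in the sense of distributions, we obtain $p\operatorname{curl}V=0$. So $p=0$ in the disc, a contradiction.

Hence $\psi<0$ everywhere. For $\rho(x)=\exp(|x|^2/(2\tau))$ this means that

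$$\operatorname{div}(\rho h)=\rho\psi<0 .$$

By Liouville's formula, the flow of $h$ strictly decreases the $\rho\,dx$-measure of every nonempty bounded open set, so no such set is invariant. By Lemma 2, the interior of $\Lambda$ and the components of its complement are invariant. Therefore a.s. $\Lambda$ has empty interior and $\mathbb R^2\setminus\Lambda$ is connected.

*Step 2. The set $\Lambda$ consists of roots.* Let $\kappa_\delta\ge0$ be a smooth mollifier which is positive exactly on $\{|x|<\delta\}$. For an oriented closed polygon $\Gamma$, possibly self-intersecting, let $F$ be the convolution of its winding number with $\kappa_\delta$. Then $F$ is smooth and bounded, and

$$\nabla F(x)=\int_\Gamma\kappa_\delta(x-y)\,\nu(y)\,|dy|, \tag{12}$$

where $\nu$ is the left unit normal. Outside one null set, (6) holds for all such $F$ with rational $\delta$ and rational vertices.

Suppose that $z\in\Lambda$ and $h(z)\ne0$. Take a closed disc $O$ centered at $z$ on which $\langle h(z),h(x)\rangle>0$. No segment transversal to $h$ lies in $\Lambda$, since under the flow it would sweep out an open subset of $\Lambda$. So the interior of $O$ contains a segment $S$ through $z$, orthogonal to $h(z)$, whose endpoints are outside $\Lambda$.

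Join these endpoints by a polygonal path in $\mathbb R^2\setminus\Lambda$. Orient the resulting polygon $\Gamma$ so that the left normal $\nu_S$ of $S$ satisfies $\langle\nu_S,h\rangle>0$ on $O$. Choose a rational $\delta>0$ such that the added path is at distance greater than $2\delta$ from $\Lambda$, and $S$ is at distance greater than $\delta$ from $\partial O$. A small displacement makes the vertices rational and preserves these strict inequalities, as well as $\operatorname{dist}(z,S)<\delta$.

By (12), within distance $\delta$ of $\Lambda$,

$$\dot F(x)=\langle\nu_S,h(x)\rangle\int_S\kappa_\delta(x-y)\,|dy|\ge0,$$

and $\dot F(z)>0$. As $F$ is bounded and $\operatorname{dist}(x_i,\Lambda)\to0$, (6) implies that

$$\sum_i\alpha_i1_{\{x_i\in O_1\}}<\infty \tag{13}$$

for a small disc $O_1$ centered at $z$. If $x_n,\dots,x_{k-1}\in O_1$, then

$$|x_k-x_n|\le\sup_{O_1}|h|\sum_{i\ge n}\alpha_i1_{\{x_i\in O_1\}}+\Big|\sum_{i=n}^{k-1}\alpha_i\varepsilon_{i+1}\Big| .$$

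The right side tends to zero as $n\to\infty$, uniformly in $k$. Taking a large $n$ with $x_n$ close to $z$, we see that the sequence never leaves $O_1$ after time $n$. Then (13) contradicts (4). Hence $h=0$ on $\Lambda$.

*Step 3. The set $\Lambda$ is one point.* Put

$$Y(x)=x-\frac{h(x)}{\psi(x)},\qquad F_z(x)=|Y(x)-z|^2+|h(x)|^2 .$$

Each $F_z$ is a linear combination of $1$, the two components of $Y$, and $|Y|^2+|h|^2$. These are fixed $C^2$ functions, so outside one null set (6) holds for all $F_z$ simultaneously.

Suppose that $\Lambda$ has more than one point, and let $z_0\in\Lambda$. Since $\operatorname{tr}h'(z_0)=\psi(z_0)<0$, some component $h_j$ has nonzero gradient at $z_0$. Near $z_0$ the set $\Lambda$ lies on the smooth arc $\ell=\{h_j=0\}$. If $\ell$ had points outside $\Lambda$ arbitrarily close to $z_0$ on both sides, $\Lambda$ would be disconnected. So $\Lambda$ contains a subarc of $\ell$.

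Let $z$ be an inner point of this subarc. Near $z$ the sets $\Lambda$ and $\ell$ coincide, and $\operatorname{dist}(x,\Lambda)=O(|h(x)|)$. For $x$ near $z$, let $y$ be a nearest point of $\Lambda$ and let $A=h'(y)$. The matrix $A$ annihilates the tangent to $\ell$, so $\det A=0$. By the Cayley–Hamilton theorem, $A^2=\psi(y)A$. Since $h(x)=A(x-y)+O(|h(x)|^2)$, we obtain

$$h'(x)h(x)=A^2(x-y)+O(|h(x)|^2)=\psi(x)h(x)+O(|h(x)|^2).$$

Consequently

$$\dot Y=h-\frac{h'h}{\psi}+\frac{\dot\psi\,h}{\psi^2}=O(|h|^2).$$

As $x\to z$ we have $Y(x)\to z$, and therefore

$$\dot F_z(x)=\big(2\psi(z)+o(1)\big)|h(x)|^2 .$$

So $\dot F_z\le0$ on a closed disc $O_2$ centered at $z$, which we take small enough not to contain all of $\Lambda$. Also $F_z(z)=0$, and $F_z>0$ at every other point.

There are pairs $n<k$ with $n\to\infty$, $x_n\to z$, $x_n,\dots,x_{k-1}\in O_2$ and $x_k\notin O_2$. By (6), $F_z(x_k)\to0$ along these pairs. But $x_k$ approaches $\partial O_2$, where $F_z$ has a positive minimum. This contradiction proves the theorem.

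## 4 Divergence of Solution

We now show that, among all dimensions and error laws, no other case gives convergence for every admissible $g$.

**THEOREM 3.** Let (3) hold. Suppose that either $d\ge3$, or $d=2$ and $\xi$ is not isotropic Gaussian. Then there is an admissible $g\in C^\infty$ such that, for every $\zeta$ and all steps satisfying (4), the sequence $x_i$ a.s. has no limit.

**PROOF.** *Step 1. A criterion in the plane.* Let $d=2$. For $f\in C_c^\infty(\mathbb R^2)$ put

$$v(u)=f(u)Ju,\qquad w(x)=Ev(x+\xi).$$

Then $\langle u,v(u)\rangle=0$, and $w$ is bounded together with each of its derivatives. Suppose that for some $f$ and some point $z$,

$$\sup_u\|v'(u)\|\le\tfrac12,\qquad Jz+w(z)=0,\qquad \operatorname{div}w(z)\ne0 . \tag{14}$$

Let $\pm$ be the sign of $\operatorname{div}w(z)$. For $\beta>0$ put $A=-\beta\,\mathrm{Id}\pm J$ and $g(u)=Au\pm v(u)$. This function is admissible with $H=\beta$, and $h(x)=Ax\pm w(x)$.

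Since $|Ay|\ge|y|$, the function $g$ is injective and $|h(x)-h(y)|\ge|x-y|/2$. By the contraction principle, $h$ has exactly one root $z_\beta$, and

$$|z_\beta-z|\le2|h(z)|=2\beta|z|.$$

So $\operatorname{tr}h'(z_\beta)\to|\operatorname{div}w(z)|>0$ as $\beta\to0$. Also $\det h'>0$, because $h'=A(\mathrm{Id}\pm A^{-1}w')$ and $\|A^{-1}w'\|\le1/2$.

For small $\beta$, both eigenvalues of $h'(z_\beta)$ therefore have positive real parts. By Lyapunov's matrix theorem there is an invertible $B$ with $\langle By,Bh'(z_\beta)y\rangle>0$ for $y\ne0$. The vector $g(z_\beta+\xi)$ is not a.s. zero, since $g$ is injective and $\xi$ is not constant. By Lemma 3, a.s. $x_i$ does not converge to $z_\beta$. By Lemma 1 it has no other possible limit.

*Step 2. Only isotropic Gaussian errors escape the criterion.* Suppose that (14) is never satisfied. Fix $f$. For small $t$, the equation $Jz+tw(z)=0$, that is $z=tJw(z)$, has a unique solution

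$$z(t)=tJw(0)+O(t^2).$$

Applying our supposition to $tf$, we get $\operatorname{div}w(z(t))=0$ for small $t\ne0$. The terms of orders zero and one in $t$ give, for every $f$,

$$\operatorname{div}w(0)=0,\qquad \langle\nabla\operatorname{div}w(0),Jw(0)\rangle=0 . \tag{15}$$

We have $\operatorname{div}v=\langle\nabla f,Ju\rangle=\partial_\theta f$, where $\theta$ is the polar angle. So the first identity in (15) says that $E\,\partial_\theta f(\xi)=0$ for all $f$. Equivalently, the law $\mu$ of $\xi$ is invariant under rotations.

Define the linear maps

$$A_1f=E[\xi f(\xi)],\qquad A_2f=E\nabla f(\xi).$$

Then $Jw(0)=-A_1f$. Moreover $\nabla\partial_\theta f=\partial_\theta\nabla f-J\nabla f$, where $\partial_\theta$ acts on each Cartesian component. Hence $\nabla\operatorname{div}w(0)=-JA_2f$, and the second identity in (15) becomes

$$\langle JA_2f,A_1f\rangle=0\quad\text{for all } f. \tag{16}$$

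The map $A_1$ is onto $\mathbb R^2$. Indeed, otherwise $\mu$ would be carried by a line, which is impossible for a rotation invariant law satisfying (3). Polarizing (16), we get

$$\langle JA_2f_1,A_1f_2\rangle+\langle JA_2f_2,A_1f_1\rangle=0 .$$

Thus $A_1f_1=0$ implies $A_2f_1=0$, and so $A_2=MA_1$ for some matrix $M$. By (16), every nonzero vector is an eigenvector of $M$, so $M=c\,\mathrm{Id}$. We have arrived at Stein's identity

$$E\nabla f(\xi)=c\,E[\xi f(\xi)] .$$

Substituting $f(u)=\exp(c|u|^2/2)f_0(u)$ with $f_0\in C_c^\infty$, we see that the measure $\exp(c|u|^2/2)\,\mu(du)$ has zero distributional gradient. It is therefore a multiple of Lebesgue measure. Since $\mu$ is a probability measure, $c>0$ and $\xi$ is isotropic Gaussian. This proves the theorem for $d=2$.

*Step 3. Gaussian errors in $\mathbb R^3$.* For a standard normal $\xi$ in $\mathbb R^d$ and a polynomial $Q$, completing the square gives

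$$E\Big[\exp\big(-\tfrac12|x+\xi|^2\big)Q(x+\xi)\Big]=2^{-d/2}\,\varphi(x)\,EQ\Big(\frac x2+\frac\xi{\sqrt2}\Big), \tag{17}$$

where $\varphi(x)=\exp(-|x|^2/4)$. Let $d=3$, and write points as $(y,t)$ with $y\in\mathbb R^2$, $t\in\mathbb R$. Put

$$g(y,t)=(-y+Jy,\,-t)+16\sqrt2\,\exp\Big(-\frac{|y|^2+t^2}2\Big)\big(t^2y,\,-t|y|^2\big).$$

Then $\langle u,g(u)\rangle=-|u|^2$, and $g$ is admissible. By (17),

$$h(y,t)=\Big(Jy+\big[(t^2+2)\varphi-1\big]y,\ -\big[1+(|y|^2+4)\varphi\big]t\Big),$$

with $\varphi=\varphi(y,t)$. The only root of $h$ is the origin.

For $B(y,t)=y$ we have $\langle y,Bh(y,t)\rangle=[(t^2+2)\varphi-1]|y|^2\ge0$ near the origin. Also $Bg(\xi)\ne0$ a.s., since $\langle Jy,Bg(y,t)\rangle=|y|^2$. By Lemmas 1 and 3, $x_i$ a.s. has no limit. For the law $N(0,\sigma^2\mathrm{Id})$ we use the function $\sigma g(u/\sigma)$.

*Step 4. All errors for $d\ge3$.* Let $\Pi$ be the orthogonal projection onto a subspace, and let $g_0$ be admissible on this subspace. Then

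$$g(u)=g_0(\Pi u)-(u-\Pi u)$$

is admissible, and $\Pi x_i$ satisfies (1) with the function $g_0$ and the errors $\Pi\xi_i$. So it is enough to produce divergence in a subspace.

If for some plane $\Pi\xi$ is neither a.s. zero nor isotropic Gaussian, we apply Steps 1 and 2. Otherwise $\langle a,\xi\rangle$ is centered normal for every unit vector $a$. Its variance does not depend on $a$, because any two vectors lie in a common plane. Then $\xi$ is isotropic Gaussian, and we apply Step 3 in a three-dimensional subspace. This proves the theorem.

Theorems 1–3 together answer the question posed in the Introduction.

**COROLLARY.** Fix $\zeta$, and let (3)–(4) hold. Procedure (1) converges a.s. for every admissible $g$ if and only if either $d=1$, or $d=2$ and $\xi$ is isotropic Gaussian.

## 5 Sharpness of Threshold

We now show that the right side of (9) cannot be replaced by any smaller number when $H<L$. For $H=L$, condition (9) imposes no restriction.

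**THEOREM 4.** Let $d=2$, $0<H<L$ and $0<e_0<1-H^2/L^2$. There exist $g\in\mathcal G(H,L)$ and an error law satisfying (3), with a smooth positive density, finite Fisher information and efficiency $e>e_0$, such that, for every $\zeta$ and all steps satisfying (4), the sequence $x_i$ a.s. has no limit.

**PROOF.** Define $\lambda>0$ by $e_0=1/(1+\lambda^2)$. The assumption on $e_0$ means that $\lambda\sqrt{L^2-H^2}>H$.

Let $(r,\theta)$ be the polar coordinates of $u$, and let $\gamma$ be the standard normal density in the plane. Take $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$. Take also a smooth, even, $2\pi$-periodic function $S$ with zero mean and $|S'|\le1$. For a positive integer $N$, the number

$$q=\frac12\int r^2\chi(r)^2S'(N\theta)^2\gamma(u)\,du$$

is less than $1$ and does not depend on $N$. It can be made arbitrarily close to $1$ by taking for $S$ a smoothed triangular wave and for $\chi$ a function equal to $1$ on a sufficiently large compact subinterval of $(0,\infty)$. So we can fix $\chi$, $S$ and numbers $b,\omega>0$ such that

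$$b+\omega=\sqrt{L^2-H^2},\qquad \lambda bq>H. \tag{18}$$

For large $N$ put

$$p(u)=\gamma(u)\Big(1+\frac\lambda N\,r^2\chi(r)S(N\theta)\Big),$$

$$v(u)=-\chi(r)S'(N\theta)Ju,\qquad g(u)=-Hu+\omega Ju+bv(u).$$

The function $g$ is smooth and is linear outside a compact set. By (18), $g\in\mathcal G(H,L)$.

The function $p$ is a smooth positive probability density with zero mean and $m=2$. Since $\nabla\theta=Ju/r^2$, its score is

$$s(u)=-u+\lambda\chi(r)S'(N\theta)Ju+O(1/N),$$

uniformly in $u$. Hence $I\to2+2\lambda^2q$ as $N\to\infty$, and

$$e\to\frac1{1+\lambda^2q}>e_0 .$$

We have $h(x)=-Hx+\omega Jx+bw(x)$, where $w(x)=Ev(x+\xi)$. Formula (10), applied to $v$, gives

$$\sup_x\|w'(x)\|\le\sqrt I\,\sup|v|\le C \tag{19}$$

with $C$ independent of $N$. It also gives

$$\operatorname{div}w(0)=-\int\langle v,\nabla p\rangle\,du=\int\chi(r)S'(N\theta)\,\partial_\theta p\,du=2\lambda q .$$

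Let $R$ be the reflection in one of the $N$ lines $\theta=k\pi/N$. It preserves $S(N\theta)$, changes the sign of $S'(N\theta)$, and anticommutes with $J$. Thus $p(Ru)=p(u)$ and $v(Ru)=Rv(u)$, so $w(Rx)=Rw(x)$. It follows that $w(0)=0$ and that $w$ maps each of these lines into itself. For $N\ge3$ the matrix $w'(0)$ has three distinct invariant lines, so it is scalar. Therefore

$$h(0)=0,\qquad h'(0)=(\lambda bq-H)\,\mathrm{Id}+\omega J .$$

By (18) and Lemma 3 with $B=\mathrm{Id}$, we have $P\{x_i\to0\}=0$.

It remains to exclude other roots of $h$. Given $x$, choose $y$ on one of the reflection lines with $|y|=|x|$ and $|x-y|\le\pi|x|/N$. Then $\langle Jy,w(y)\rangle=0$, and by (19)

$$|\langle Jx,w(x)\rangle|\le|x-y|\,|w(x)|+|y|\,|w(x)-w(y)|\le\frac{2\pi C}N|x|^2 .$$

Hence

$$\langle Jx,h(x)\rangle\ge\Big(\omega-\frac{2\pi bC}N\Big)|x|^2 .$$

For large $N$ the origin is the only root of $h$, and $e>e_0$. Lemma 1 completes the proof.

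We close with two illustrations of the planar results.

EXAMPLE. a) The limit in Theorem 2 can be random, and it can miss the root of $g$ even when $g$ is odd and the errors are Gaussian. Let $\xi$ be standard normal in the plane, and for $y,t\in\mathbb R$ put

$$g(y,t)=-(y,t)+16\exp\Big(-\frac{y^2+t^2}2\Big)\big(t^2y,\,-ty^2\big).$$

This function is admissible, and (17) gives

$$h(y,t)=\Big(\big[(t^2+2)\varphi-1\big]y,\ -\big[1+(y^2+2)\varphi\big]t\Big).$$

The roots of $h$ are the origin and the points $(\pm2\sqrt{\ln2},0)$. Lemma 3 with $B(y,t)=y$ excludes the origin. By Theorem 2, $x_i$ converges a.s. to one of the other two roots. If $\zeta=0$, each has probability $1/2$ by symmetry.

b) Let $p(u)=(2\pi)^{-1}\exp(-|u|)$ in the plane. Then $m=6$, $I=1$ and $e=2/3$. By Theorem 2, procedure (1) converges a.s. for every $g\in\mathcal G(H,L)$ with $L/H\le\sqrt3$. By Theorem 3, there is an admissible $g$ with a larger ratio $L/H$ for which it a.s. has no limit.
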